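# A Short Proof of the Strong Semismoothness of the Squared Smoothing Function for the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Chen, Sun and Sun that the squared smoothing function of the second-order cone is strongly semismooth everywhere. Away from the origin, the function is a composite of Euclidean norms and smooth maps. At the origin, the result follows from positive homogeneity. The same argument applies to the Fischer-Burmeister function of the cone. For a monotone, strictly feasible problem over one second-order cone, we also record an explicit bound on the level sets of the penalized natural residual.

**Keywords:** second-order cone, smoothing function, strong semismoothness, complementarity function

## 1 Introduction

Smoothing Newton methods for the second-order-cone complementarity problem often use the squared smoothing function
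$$f(x,\mu)=\sqrt{x^2+\mu^2e},$$
where the square and the root are taken in the Jordan algebra of the cone. Their quadratic convergence rests on the strong semismoothness of $f$ in the pair $(x,\mu)$, established by Chen, Sun and Sun [2, Theorem 4.2]. That proof expands eigenvalues and eigenvectors to obtain directional derivatives. It then estimates the remainder in three cases, using the inverse of a matrix that degenerates on the boundary of the cone.

The theorem can also be deduced from its analogue for symmetric matrices [12], or from the strong semismoothness of the Fischer-Burmeister function [11], which is proved there through singular value decompositions. These deductions are brief, but they move the work into the perturbation theory of matrices. For related results on functions of the second-order cone, see [1, 6].

Our proof needs no matrix analysis, and the Jacobian of $f$ is never computed. It uses the formula $f=(s,\,x_1x_2/s)$, where $s$ is built from Euclidean norms and vanishes only at the origin. The ingredients are known. The expression $\sqrt w=(s,w_2/(2s))$ appears in Fukushima, Luo and Tseng [5]. The chain rule for semismooth maps is due to Mifflin [8] and, in the strong form, to Fischer [4]. The Euclidean norm is a standard example [3], and homogeneity at the origin is already used in [2]. Our contribution is the observation that these facts together give the whole theorem.

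Section 2 fixes notation and proves the calculus rules that we need. Section 3 proves the main theorem. Section 4, which is independent of Section 3, gives a quantitative form of the boundedness theorem of [2].

## 2 Preliminary results

Write $x=(x_1,x_2)\in\mathcal R\times\mathcal R^{n-1}$, and let $\|\cdot\|$ be the Euclidean norm. The second-order cone, its Jordan product and its identity are
$$\mathcal K^n=\{x\mid x_1\ge\|x_2\|\},\qquad x\circ y=(x^Ty,\ x_1y_2+y_1x_2),\qquad e=(1,0).$$
We put $x^2=x\circ x$. Every $x$ has the eigen-decomposition $x=\lambda_1u_1+\lambda_2u_2$, with
$$\lambda_i=x_1+(-1)^i\|x_2\|,\qquad u_i=\tfrac12\big(1,(-1)^i\omega\big),$$
where $\omega$ is a unit vector such that $x_2=\|x_2\|\omega$. One has $u_i^2=u_i$, $u_1\circ u_2=0$ and $u_1+u_2=e$. Each $w\in\mathcal K^n$ has a unique square root $\sqrt w$ in $\mathcal K^n$, obtained by taking the square roots of its eigenvalues [5]. Hence
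$$f(x,\mu)=\sqrt{\lambda_1^2+\mu^2}\;u_1+\sqrt{\lambda_2^2+\mu^2}\;u_2. \tag{2.1}$$
For $n=1$, the arguments below apply with the second block omitted.

Strong semismoothness originates in [9]. We use the same form of it as [2], taken from [10]. A map $g$ that is Lipschitz and directionally differentiable near $z$ is *strongly semismooth at $z$* if
$$g(z+h)-g(z)-g'(z+h)h=O(\|h\|^2) \tag{2.2}$$
as $h\to0$ with $g$ differentiable at $z+h$. By taking limits and convex combinations, the same bound then holds with $g'(z+h)$ replaced by any element of Clarke's generalized Jacobian at $z+h$.

It is convenient to state (2.2) with the one-sided directional derivative $g'(z;h)$.

**Definition 2.1** *A map $g$ is of class $\mathcal S$ on an open set $U$ if it is locally Lipschitz and directionally differentiable on $U$ and, for each $z\in U$,*
$$g(z+h)-g(z)-g'(z+h;h)=O(\|h\|^2)\quad\text{as }h\to0. \tag{2.3}$$

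Since (2.3) contains (2.2), such a map is strongly semismooth at every point of $U$. Membership in $\mathcal S$ can be checked componentwise. By Taylor's formula, $\mathcal S$ contains every map with a locally Lipschitz derivative.

**Lemma 2.2**

(a) *A composite of maps of class $\mathcal S$ is of class $\mathcal S$.*

(b) *Let $g:\mathcal R^m\to\mathcal R^l$ satisfy $g(tz)=tg(z)$ for all $z$ and all $t\ge0$. If $g$ is of class $\mathcal S$ on $\mathcal R^m\setminus\{0\}$, then it is globally Lipschitz and of class $\mathcal S$ on $\mathcal R^m$.*

(c) *The Euclidean norm is of class $\mathcal S$ on $\mathcal R^m$.*

**Proof.** (a) Let $g$ and $G$ be of class $\mathcal S$. The map $G(g(\cdot))$ is locally Lipschitz. Since $G$ is locally Lipschitz and $g(z+th)=g(z)+tg'(z;h)+o(t)$, the composite has the directional derivative $G'(g(z);g'(z;h))$.

Fix $z$, and put $y=g(z)$ and $k=g(z+h)-y=O(\|h\|)$. For small $h$, the map $G'(y+k;\cdot)$ inherits the Lipschitz constant of $G$ near $y$. Applying (2.3) first to $g$ and then to $G$ gives
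$$G'\big(y+k;\,g'(z+h;h)\big)=G'(y+k;k)+O(\|h\|^2)=G(y+k)-G(y)+O(\|h\|^2).$$
This is (2.3) for the composite.

(b) Homogeneity gives $g(0)=0$ and $g'(0;h)=g(h)=g'(h;h)$. Thus $g$ is directionally differentiable at $0$, and the left side of (2.3) vanishes there.

By compactness, some $L$ is both a bound and a Lipschitz constant for $g$ on the unit sphere. For unit vectors $\xi,\eta$ and $0\le a\le b$,
$$\|g(a\xi)-g(b\eta)\|\le La\|\xi-\eta\|+L(b-a)\le2L\|a\xi-b\eta\|,$$
because $\|a\xi-b\eta\|^2=ab\|\xi-\eta\|^2+(b-a)^2$.

(c) The norm is smooth away from $0$, so (b) applies. $\square$

## 3 Strong semismoothness of the squared smoothing function

**Theorem 3.1** *The function $f(x,\mu)=\sqrt{x^2+\mu^2e}$ is globally Lipschitz, and it is strongly semismooth at every $(x,\mu)\in\mathcal R^n\times\mathcal R$.*

**Proof.** Write $f=(s,v)\in\mathcal R\times\mathcal R^{n-1}$. By (2.1),
$$s=\tfrac12\big\|\big(x_1-\|x_2\|,\ \mu\big)\big\|+\tfrac12\big\|\big(x_1+\|x_2\|,\ \mu\big)\big\|. \tag{3.1}$$
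This is a composite of norms and linear maps, so it is of class $\mathcal S$ by Lemma 2.2 (a) and (c). It is positive unless $(x,\mu)=0$.

The second block of the identity $f\circ f=x^2+\mu^2e$ reads $2sv=2x_1x_2$. Therefore
$$f(x,\mu)=\Big(s,\ \frac{x_1x_2}{s}\Big)\qquad\text{for }(x,\mu)\ne0. \tag{3.2}$$
The right side is a smooth function of $(x,s)$ on $\{s>0\}$. By Lemma 2.2 (a), $f$ is of class $\mathcal S$ away from the origin. Since $f(tx,t\mu)=tf(x,\mu)$ for $t\ge0$, Lemma 2.2 (b) finishes the proof. $\square$

The boundary of the cone and the axis $x_2=0$ need no separate treatment, because the only denominator in (3.2) stays positive there, except at the origin.

We have shown that $f$ is of class $\mathcal S$. Lemma 2.2 (a) therefore gives the consequences used in [2].

**Corollary 3.2** *The maps $|x|=f(x,0)$ and $x_+=(x+|x|)/2$ are strongly semismooth on $\mathcal R^n$. If $F:\mathcal R^n\to\mathcal R^n$ has a locally Lipschitz derivative, then*
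$$\Phi(x,\mu)=\tfrac12\big(x+F(x)-f(x-F(x),2\mu)\big)$$
*is strongly semismooth on $\mathcal R^n\times\mathcal R$.*

Theorem 3.1 and Corollary 3.2 extend block by block to products of second-order cones. The method also gives a direct proof of the second-order-cone theorem of Sun and Sun [11].

**Proposition 3.3** *The Fischer-Burmeister function $x+y-\sqrt{x^2+y^2}$ is globally Lipschitz and strongly semismooth on $\mathcal R^n\times\mathcal R^n$.*

**Proof.** Let
$$w=x^2+y^2=\big(\|x\|^2+\|y\|^2,\ 2(x_1x_2+y_1y_2)\big).$$
The Lagrange-type identity
$$\|x_1x_2+y_1y_2\|^2+\|x_1y_2-y_1x_2\|^2=(x_1^2+y_1^2)(\|x_2\|^2+\|y_2\|^2)$$
shows that the product of the eigenvalues of $w$ is $w_1^2-\|w_2\|^2=\|q\|^2$, where
$$q=\big(x_1^2+y_1^2-\|x_2\|^2-\|y_2\|^2,\ \ 2(x_1y_2-y_1x_2)\big).$$
Their sum is $2w_1$. Hence, for $(x,y)\ne0$,
$$\sqrt w=\Big(s,\frac{w_2}{2s}\Big),\qquad s=\sqrt{\frac{w_1+\|q\|}{2}}>0.$$
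Both $w$ and $q$ are polynomial in $(x,y)$. By Lemma 2.2 (a) and (c), the map $(x,y)\mapsto\sqrt w$ is of class $\mathcal S$ away from the origin. It is positively homogeneous, so Lemma 2.2 (b) applies. $\square$

## 4 Boundedness of the level sets

The other result of [2], its Theorem 3.2, concerns the penalized natural residual
$$\Phi_p(x)=x-(x-y)_++x_+\circ y_+=\tfrac12\big(x+y-|x-y|\big)+x_+\circ y_+,\qquad y=F(x).$$
The proof below follows the plan of [2], with a triangle inequality in place of the case analysis. We claim no new method here: Kum and Lim [7] treat general symmetric cones by a trace inequality.

Put $x_-=x_+-x$. Then $x_\pm\in\mathcal K^n$ and $x_+\circ x_-=0$. We also use that inner products of elements of $\mathcal K^n$ are nonnegative, and that $(a\circ b)^Tc$ is symmetric in $a,b,c$.

**Theorem 4.1** *Let $F:\mathcal R^n\to\mathcal R^n$ be monotone, and suppose that $\hat x$ and $\hat y=F(\hat x)$ lie in $\operatorname{int}\mathcal K^n$. Put $\delta=\hat y_1-\|\hat y_2\|>0$. If $\|\Phi_p(x)\|\le C$, then*
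$$\|x\|\le C+\frac{\sqrt2}{\delta}\Big(\hat x^T\hat y+C\big(3+C+\|\hat x\|+\|\hat y\|\big)\Big).$$

**Proof.** Since $x_-^T(x-y)_+\ge0$ and $x_-^T(x_+\circ y_+)=0$, we have
$$\|x_-\|^2\le-x_-^T\Phi_p(x)\le C\|x_-\|.$$
Thus $\|x_-\|\le C$. The formula for $\Phi_p$ is symmetric in $x$ and $y$, so $\|y_-\|\le C$ as well.

The first component of $|x|$ is $N(x)=\max\{|x_1|,\|x_2\|\}$, which is a norm. Moreover, $x_1-N(x)=-2[x_-]_1\ge-2C$, and likewise for $y$. The triangle inequality gives
$$C\ge[\Phi_p(x)]_1=\tfrac12\big(x_1+y_1-N(x-y)\big)+x_+^Ty_+\ge x_+^Ty_+-2C.$$
Hence $x^Ty\le x_+^Ty_++x_-^Ty_-\le3C+C^2$. By monotonicity,
$$\hat y^Tx_+-C\|\hat y\|-C\|\hat x\|\le\hat y^Tx+\hat x^Ty\le x^Ty+\hat x^T\hat y\le3C+C^2+\hat x^T\hat y.$$
The result follows from $\hat y^Tx_+\ge\delta[x_+]_1\ge\delta\|x_+\|/\sqrt2$ and $\|x\|\le\|x_+\|+C$. $\square$

## References

[1] J.-S. Chen, X. Chen and P. Tseng, *Analysis of nonsmooth vector-valued functions associated with second-order cones*, Math. Program., **101** (2004), 95–117.

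[2] X.D. Chen, D. Sun and J. Sun, *Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems*, Comput. Optim. Appl., **25** (2003), 39–56.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] A. Fischer, *Solution of monotone complementarity problems with locally Lipschitzian functions*, Math. Program., **76** (1997), 513–532.

[5] M. Fukushima, Z.-Q. Luo and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optim., **12** (2002), 436–460.

[6] S. Hayashi, N. Yamashita and M. Fukushima, *A combined smoothing and regularization method for monotone second-order cone complementarity problems*, SIAM J. Optim., **15** (2005), 593–615.

[7] S. Kum and Y. Lim, *Penalized complementarity functions on symmetric cones*, J. Global Optim., **46** (2010), 475–485.

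[8] R. Mifflin, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim., **15** (1977), 959–972.

[9] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., **58** (1993), 353–367.

[10] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res., **27** (2002), 150–169.

[11] D. Sun and J. Sun, *Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions*, Math. Program., **103** (2005), 575–581.

[12] J. Sun, D. Sun and L. Qi, *A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems*, SIAM J. Optim., **14** (2004), 783–806.
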